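# When Can a Mercer Kernel Match Sets of Features? Pyramids in General Metric and Normed Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods for sets of local features need a positive-definite substitute for the similarity of an optimal partial matching. The pyramid match builds one from random hierarchical partitions. We ask whether any other Mercer kernel, however expensive, can do substantially better, measuring worst-case multiplicative distortion over multi-sets of all sizes.

For metric feature spaces of bounded geometry we characterize existence. A Mercer kernel of finite distortion exists, for some feature similarity that decays to zero subexponentially with distance, if and only if the space has Yu's property A. In that case a pyramid match has distortion $1+\varepsilon$ for a suitably chosen similarity of this kind.

For every norm on $\mathbb R^d$ and the similarity $1/(1+\|x-y\|)$, we show that the least distortion of a Mercer kernel equals the separation modulus of the norm within a factor $O(\log^3 d)$, and that a pyramid match attains the upper bound. The gap is a universal constant for all unconditional norms, where we give an explicit formula. Using a recent Fisher information bound, we obtain the same for all norms with an irreducible isometry group.

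**Keywords:** kernel, sets of features, partial matching, pyramid match, random partitions, property A

## 1. Introduction

Images, documents and molecules are often described by unordered collections of local features. Two collections can be compared by pairing their features one-to-one and adding the similarities of the pairs. The best score of this kind ignores surplus features, but it is generally not positive-definite, so kernel methods must work with an approximation.

The pyramid match of Grauman and Darrell (2007) divides the feature space into random nested bins and counts the matches that form at each resolution. Its accuracy deteriorates as the dimension grows. It also depends on having small bins that rarely separate nearby points, which some metric spaces lack. These could be limitations of binning alone. A general Mercer kernel may depend on each input set in an arbitrary nonlinear way, and nothing in its definition refers to partitions.

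In this work we show, in two broad settings, that the limitations come from positive-definiteness itself.

The first setting is a metric space of bounded geometry, such as a graph of bounded degree. Suppose that feature similarity tends to zero subexponentially with distance. From any Mercer kernel that approximates the matching score within a finite factor, we extract random partitions at every scale. These yield a nearly exact pyramid match, for a similarity that may decay more slowly (Theorem 1). The spaces in which this is possible are exactly those with property A, a notion from coarse geometry. Being a subset of Hilbert space is not enough.

The second setting is $\mathbb R^d$ with an arbitrary norm and the inverse-distance similarity. Here we compare the two classes of kernels quantitatively, for the same similarity (Theorem 2). Pyramids with well-chosen bins are always within $O(\log^3 d)$ of the best Mercer kernel. They are within a universal constant for every unconditional norm, a class that includes weighted $L_p$, mixed, top-$k$ and Orlicz norms, and for every norm with an irreducible isometry group.

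The lower bounds assume no continuity, invariance or efficiency of the kernel. They concern the worst case over sets of unrestricted size.

## 2. Related Work

In this section we review work on assignment kernels, embeddings of matching costs, and random partitions.

The optimal assignment score was proposed as a kernel by Fröhlich et al. (2005), and Vert (2008) showed that it can be indefinite. Kriege et al. (2016) proved that it is positive-definite when feature similarity comes from a hierarchy. These results concern exact positive-definiteness. Multiplicative approximation of similarities has been studied for locality-sensitive hashing by Chierichetti et al. (2019).

Most approximation results concern matching *cost*. Grauman and Darrell (2007), building on Indyk and Thaper (2003), bound the expected pyramid cost by $O(d\log D)$ times the optimum for features of range $D$. For embeddings of the balanced cost into $L_1$, sharp lower bounds are known on the cube (Khot and Naor, 2006) and on grids (Gartland and Ostrovskii, 2026; Gartland et al., 2026a). Andoni et al. (2008) give sketching lower bounds on the cube. A cost is dominated by its longest pairs and a similarity by its shortest, so these theorems do not settle our question. We do use Khot and Naor's idea of taking cosets of a code as inputs. We need weighted codes to handle other norms, and many scales to avoid a logarithmic loss.

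The separation modulus originates with Bartal (1996). Charikar et al. (1998) evaluated it for the $L_1$ and $L_2$ norms. Naor (2021) studied general norms and proved that it is always $\Omega(\sqrt d)$.

Property A was introduced by Yu (2000); see Willett (2006) for a survey. Its connection with small sets of small boundary is developed by Brodzki et al. (2013) and Elek (2021). Gartland et al. (2026b) study it through $L_1$ embeddings and random ultrametrics, and the constructive direction of Theorem 1 is in that spirit. Our contribution is the converse, which starts from a kernel on sets.

## 3. Approach

We first define the two classes of kernels and then state the results.

### 3.1 Preliminaries

Let $(F,\rho)$ be a metric space. A *profile* is a nonincreasing function $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=1$ and $\varphi(r)\to0$. It is *heavy-tailed* if $\varphi(r)^{1/r}\to1$. For finite multi-sets $\mathbf X,\mathbf Y$ with $|\mathbf X|\le|\mathbf Y|$, let

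$$\mathcal S(\mathbf X,\mathbf Y)=\mathcal S(\mathbf Y,\mathbf X)=\max_\pi\sum_i\varphi\big(\rho(x_i,y_{\pi_i})\big),$$

where $\pi$ ranges over injections.

We maximize similarity, as is usual for assignment kernels. Grauman and Darrell instead score a matching of least cost, which can depend heavily on tie-breaking. For example, both matchings of $\{0,r\}$ with $\{r,2r\}$ cost $2r$, but only one contains a pair at distance zero.

A *Mercer kernel* is a function $K(\mathbf X,\mathbf Y)=\langle\Phi(\mathbf X),\Phi(\mathbf Y)\rangle$, where $\Phi$ is any map into a real Hilbert space. It has *distortion* at most $\alpha$ if, after multiplication by a positive constant,

$$\mathcal S(\mathbf X,\mathbf Y)\le K(\mathbf X,\mathbf Y)\le\alpha\,\mathcal S(\mathbf X,\mathbf Y)\qquad\text{for all }\mathbf X,\mathbf Y.\tag{1}$$

In particular $\|\Phi(\mathbf Y)\|^2\le\alpha|\mathbf Y|$ and $\Phi(\emptyset)=0$. Approximating the normalized score $\mathcal S/\sqrt{|\mathbf X||\mathbf Y|}$ is an equivalent problem.

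A *pyramid* is a random sequence of partitions $Q_0,Q_1,\dots$ of $F$, each refining the next, together with weights $w_j$ decreasing to zero. We require only that the event that two given points share a bin be measurable. Let

$$\mathcal I_j=\sum_{C\in Q_j}\min(|\mathbf X\cap C|,|\mathbf Y\cap C|),\qquad \mathcal I_{-1}=0.$$

The associated *pyramid match kernel* is

$$\mathcal P(\mathbf X,\mathbf Y)=E\sum_jw_j(\mathcal I_j-\mathcal I_{j-1})=E\sum_j(w_j-w_{j+1})\mathcal I_j .$$

It is a Mercer kernel because histogram intersection is one.

We write $\lesssim$ for inequality and $\asymp$ for equality up to universal constant factors, and $|\cdot|_2$ for the Euclidean norm.

### 3.2 Metric Feature Spaces

The space $F$ has *bounded geometry* if, for every $r$, all closed balls of radius $r$ contain at most $N(r)<\infty$ points. We use the formulation of property A due to Higson and Roe (2000). Such a space has *property A* if, for all $r,\varepsilon>0$, there are $R$ and probability vectors $\xi_x$ supported within distance $R$ of $x$, with $\|\xi_x-\xi_y\|_1\le\varepsilon$ whenever $\rho(x,y)\le r$.

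**Theorem 1**

*For a metric space $F$ of bounded geometry, the following are equivalent.*

1. *For some heavy-tailed profile, some Mercer kernel has finite distortion.*
2. *$F$ has property A.*
3. *For every $\varepsilon>0$, there are a heavy-tailed profile and a pyramid match kernel with distortion at most $1+\varepsilon$.*

Arzhantseva et al. (2012) constructed a space of bounded geometry that lacks property A but embeds coarsely in Hilbert space. Its image also has bounded geometry and lacks property A. On that subset of Hilbert space, $1/(1+\|x-y\|)$ is positive-definite for single features. By Theorem 1, no Mercer kernel approximates its matching score within any finite factor.

### 3.3 Normed Feature Spaces

Let $F=(\mathbb R^d,\|\cdot\|)$ have unit ball $B$, with $d\ge2$, and fix $\varphi(r)=1/(1+r)$. Let $\mathrm{Mer}(F)$ and $\mathrm{Pyr}(F)$ be the infimal distortions of Mercer kernels and of pyramid match kernels.

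The *separation modulus* $\mathrm{SEP}(F)$ is the infimum of those $\sigma$ for which some random partition has bins of diameter at most $\sigma$ and separates each pair $x,y$ with probability at most $\|x-y\|$. It is at least 1, since pairs farther apart than $\sigma$ are always separated.

A norm is *unconditional* if changing the signs of coordinates does not change it.

**Theorem 2**

*(a) For every norm on $\mathbb R^d$,*

$$\frac{\mathrm{SEP}(F)}{\log^3d}\lesssim\mathrm{Mer}(F)\le\mathrm{Pyr}(F)\le32\,\mathrm{SEP}(F).$$

*(b) If the norm is unconditional, then $\mathrm{Mer}(F)\asymp\mathrm{Pyr}(F)\asymp\mathrm{SEP}(F)\asymp\kappa(F)$, where*

$$\kappa(F)=\min\Big\{\|a\|:\ a_i>0,\ \ \sum_i z_i^2/a_i^2\le1\text{ for all }z\in B\Big\}.$$

*(c) If the linear isometries act irreducibly, then $\mathrm{Mer}(F)\asymp\mathrm{Pyr}(F)\asymp\mathrm{SEP}(F)\asymp\mathrm{vol}(B)^{-1/d}$. Here volume refers to an invariant Euclidean norm with $\max_{z\in B}|z|_2=1$.*

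For example, the optimal distortion has order $d^{\max(1/p,1/2)}$ for the $L_p$ norm, and order $n^{3/2}$ for the nuclear norm on $n\times n$ matrices. Part (c) uses a result from a recent preprint, stated in Section 8.3. The other results do not depend on it.

## 4. Approximation Bounds for Pyramids

In this section we prove the constructive directions of both theorems.

**Proposition 1**

*Let $\Pi_0,\Pi_1,\dots$ be random partitions whose bins have diameters at most $R_0,R_1,\dots$, and let $Q_j$ be the common refinement of all $\Pi_i$ with $i\ge j$. Suppose that $w_j\le c_2\varphi(R_j)$ for all $j$, and that every pair $x,y$ has a level $j$ with*

$$w_j\Pr[x,y\text{ share a bin of }Q_j]\ge c_1\varphi(\rho(x,y)).$$

*Then $c_1\mathcal S\le\mathcal P\le c_2\mathcal S$.*

**Proof:**

Process the levels in increasing order, matching as many unmatched points as possible inside each bin. Since the partitions are nested, level $j$ adds $\mathcal I_j-\mathcal I_{j-1}$ pairs. Each has similarity at least $\varphi(R_j)\ge w_j/c_2$, which proves the upper bound.

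For the lower bound, fix an optimal matching. At every level $i$, the count $\mathcal I_i$ is at least the number of its pairs that share a bin. A pair that shares a bin at level $j$ does so at all later levels, and therefore contributes at least $w_j$ to $\sum_i(w_i-w_{i+1})\mathcal I_i$. Take expectations. ∎

The next statement is the standard correlated sampling construction (see Kleinberg and Tardos, 2002).

**Proposition 2**

*Suppose that each $x\in F$ has a probability density $f_x$, with respect to counting or Lebesgue measure, supported within distance $R$ of $x$. Then some random partition has bins of diameter at most $2R$ and separates $x,y$ with probability at most $\|f_x-f_y\|_1$.*

**Proof:**

Take a unit-rate Poisson process of triples $(c,h,t)\in F\times[0,\infty)^2$. Assign $x$ to the triple with least $t$ among those with $h<f_x(c)$. On the null event that no unique such triple exists, give $x$ its own bin. Points $x,y$ are separated only if the first triple below $\max(f_x,f_y)$ is not below $\min(f_x,f_y)$. This has probability $\|f_x-f_y\|_1/\int\max(f_x,f_y)$, and the denominator is at least 1. ∎

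In a normed space, we apply this to translates of a single density $f$ and dilate the resulting partition:

$$\operatorname{supp}f\subseteq RB\ \text{ and }\ \|f(\cdot-z)-f\|_1\le L\|z\|\text{ for all }z\quad\Longrightarrow\quad\mathrm{SEP}(F)\le2RL.\tag{2}$$

**The upper bound in Theorem 2(a).** Take a partition witnessing $\sigma>\mathrm{SEP}(F)$. Let $\Pi_j$ be its dilate by $2^j$, and put $w_j=2^{-j}$. Then $w_j/\varphi(2^j\sigma)\le2\sigma$, and $Q_j$ separates $x,y$ with probability at most $2^{1-j}\|x-y\|$. For the least $j\ge0$ with $2^j\ge4\|x-y\|$, this probability is at most $1/2$, and $w_j\ge\varphi(\|x-y\|)/8$. Proposition 1 gives distortion at most $32\sigma$.

**The implication $2\Rightarrow3$ in Theorem 1.** Fix $\theta\in(1/2,1)$. Let $\Pi_0$ consist of singletons, with $r_0=R_0=0$. For $j\ge1$ set $r_j=R_{j-1}+2^j$. Property A and Proposition 2 give a partition $\Pi_j$, with some diameter bound $R_j\ge r_j$, that separates pairs within distance $r_j$ with probability at most $(1-\theta)2^{-j}$.

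Put $w_j=\theta^j$, and let $\varphi(r)=\theta^j$ for the least $j$ with $r\le r_j$. This profile is heavy-tailed, since $\varphi(r)\ge1/(2r)$ for $r\ge2$. Proposition 1 applies with $c_1=\theta$ and $c_2=1/\theta$. The distortion is at most $\theta^{-2}$, which can be made arbitrarily close to 1.

The implication $3\Rightarrow1$ is immediate.

## 5. Partitions from Mercer's Condition

In this section we prove $1\Rightarrow2$ in Theorem 1. Assume that $F$ has bounded geometry, that $\varphi$ is heavy-tailed, and that $K$ satisfies Eqn. 1.

The key property is that a single feature can be matched only once. Hence $K(\{x\},\mathbf Y)\le\alpha$, however large $\mathbf Y$ is. We use this to control the average effect of adding one point to a sparse random set. The final spectral step follows the idea that many large eigenvalues force a small set with small boundary (Arora et al., 2010).

**Proposition 3**

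*For all $r>0$, $M\ge1$ and $\varepsilon\in(0,1)$, there is $R$ with the following property. Let $W\subseteq F$ be finite, and let $\nu$ be a symmetric probability distribution on pairs of points of $W$ within distance $r$, including diagonal pairs. Suppose that its marginal $p$ satisfies $\max p\le M\min p$. Then some nonempty $C\subseteq W$ of diameter at most $R$ has*

$$\nu\big(C\times(W\setminus C)\big)\le\varepsilon\,p(C).$$

**Proof:**

Put $\lambda=(1-\varepsilon^2)^{1/4}$. Choose, in this order:

- an integer $t\ge1$ with $\varphi(tr)\ge8\alpha\lambda^t$, using the heavy tail;
- a radius $r'$ and a number $\beta\in(0,1/2]$ with $\alpha(\varphi(r')+\beta N(r'))\le\varphi(tr)/2$;
- an integer $s\ge1$ with $\sqrt{2M/\beta}\,\lambda^s\le\lambda^t$.

Set $R=2sr$. None of these choices depends on $W$ or $\nu$.

*Adding one point.* Form $\mathbf Y\subseteq W$ by including each $y$ independently with probability $\beta_y=\beta p_y/\max p$. Note that $\beta/M\le\beta_y\le\beta$. Define

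$$u_y=E\big[\Phi(\mathbf Y\cup\{y\})-\Phi(\mathbf Y\setminus\{y\})\big],\qquad\psi(x,y)=\langle\Phi(\{x\}),u_y\rangle .$$

The variables $(\mathbf 1_{y\in\mathbf Y}-\beta_y)/\sqrt{\beta_y(1-\beta_y)}$ are orthonormal. The corresponding coefficients of $\Phi(\mathbf Y)$ are $\sqrt{\beta_y(1-\beta_y)}\,u_y$. Bessel's inequality gives

$$\tfrac12\sum_y\beta_y\|u_y\|^2\le E\|\Phi(\mathbf Y)\|^2\le\alpha\sum_y\beta_y .$$

Applied to the scalar $K(\{x\},\mathbf Y)\in[0,\alpha]$, it gives $\frac12\sum_y\beta_y\psi(x,y)^2\le\alpha^2$. Therefore

$$\sum_yp_y\|u_y\|^2\le2\alpha,\qquad\sum_y\psi(x,y)^2\le2M\alpha^2/\beta\quad\text{for every }x.\tag{3}$$

The set $\mathbf Y$ meets the ball of radius $r'$ around $x$ with probability at most $\beta N(r')$. So whenever $\rho(x,y)\le tr$, Eqn. 1 yields

$$\psi(x,y)\ge\varphi(tr)-\alpha\big(\varphi(r')+\beta N(r')\big)\ge4\alpha\lambda^t.\tag{4}$$

*Local expansion.* Suppose that no set $C$ as in the statement exists. Let $A_{xy}=\nu(x,y)/\sqrt{p_xp_y}$. This matrix is symmetric and similar to a stochastic matrix, so its norm is at most 1.

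Let $h\ge0$ be supported on a set of diameter at most $R$, with $\sum p_xh_x^2=1$. Put $a=\sum\nu(x,y)h_xh_y$. Integrating our supposition over the level sets of $h^2$, and then applying Cauchy–Schwarz, we get

$$\varepsilon\le\tfrac12\sum_{x,y}\nu(x,y)\,|h_x^2-h_y^2|\le\sqrt{1-a^2}.$$

Thus $a\le\lambda^2$. Since $A$ has nonnegative entries, its principal submatrix on any set of diameter at most $R$ has norm at most $\lambda^2$. The vectors $A^ie_y$ with $i\le s$ are supported within distance $sr$ of $y$, so $|A^se_y|_2\le\lambda^{2s}$.

Write $A^t=L+H$, where $L$ is the part belonging to eigenvalues of $A$ in $[-\lambda,\lambda]$. Then

$$\|L\|\le\lambda^t,\qquad|He_y|_2\le\lambda^{-s}|A^se_y|_2\le\lambda^s.$$

*The contradiction.* The numbers $\sqrt{p_xp_y}\,(A^t)_{xy}$ form a probability distribution on pairs within distance $tr$. By Eqn. 4, Cauchy–Schwarz and Eqn. 3,

$$\begin{aligned}4\alpha\lambda^t&\le\sum_{x,y}\sqrt{p_xp_y}\,(L+H)_{xy}\,\psi(x,y)\\&\le\|L\|\Big(\sum_xp_x\|\Phi(\{x\})\|^2\Big)^{1/2}\Big(\sum_yp_y\|u_y\|^2\Big)^{1/2}+\Big(\sum_{x,y}p_x\psi(x,y)^2\Big)^{1/2}\Big(\sum_{x,y}p_yH_{xy}^2\Big)^{1/2}\\&\le\sqrt2\,\alpha\lambda^t+\alpha\sqrt{2M/\beta}\,\lambda^s\ \le\ (\sqrt2+1)\,\alpha\lambda^t .\end{aligned}$$

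This is impossible. ∎

We finish with a peeling and minimax argument of the kind used in the study of uniform local amenability (Brodzki et al., 2013; Elek, 2021).

**Proposition 4**

*Under the assumptions of this section, $F$ has property A.*

**Proof:**

Fix $r>0$, $\varepsilon\in(0,1)$ and a finite set $W_0\subseteq F$. Let $\nu$ be any symmetric distribution on its pairs within distance $r$, with marginal $p$. We construct a partition that separates $\nu$-mass at most $5\varepsilon$. Points with $p_x=0$ become singletons.

Let $\Theta=N(r)/\varepsilon$. Since $\nu(x,y)\le p_y$, the pairs with $p_y\le p_x/\Theta$ have mass at most $\sum_xN(r)p_x/\Theta=\varepsilon$. The same holds for their reversals. Divide the points into bands according to $\lfloor\varepsilon\log_\Theta p_x+\tau\rfloor$, with $\tau$ uniform in $[0,1)$. Every other pair is separated with probability at most $\varepsilon$. Fix a value of $\tau$ for which the separated mass is at most $3\varepsilon$. Within a band, $p$ varies by a factor of at most $M=\Theta^{1/\varepsilon}$.

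Now remove bins from each band one at a time. If $W$ is the remaining set, move the mass of each pair $(x,y)$ with $x\in W$ and $y\notin W$ to $(x,x)$, restrict to $W\times W$, and normalize. The new marginal is proportional to $p$. Proposition 3 supplies a bin $C$ of diameter at most $R$ with $\nu(C\times(W\setminus C))\le\varepsilon p(C)$. All removals together separate additional mass at most $2\varepsilon$.

By the minimax theorem, there is a random partition of $W_0$, with bins of diameter at most $R$, that separates each pair within distance $r$ with probability at most $5\varepsilon$. Let $\xi_x$ be the expectation of the uniform distribution on the bin of $x$. Then $\|\xi_x-\xi_y\|_1\le10\varepsilon$ for these pairs.

The radius $R$ does not depend on $W_0$, and each $\xi_x$ lies in a fixed finite-dimensional simplex. Exhaust the countable space $F$ by finite sets and take a diagonal limit. ∎

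This completes the proof of Theorem 1.

## 6. Lower Bounds from Codes

From here on, $F$ is a normed space and $\varphi(r)=1/(1+r)$. A *character* is any homomorphism from $(F,+)$ to the unit circle, continuous or not.

A *$\kappa$-code with gap $\gamma$* consists of subgroups $\Lambda\subseteq\Gamma\subseteq F$, with $\Gamma/\Lambda$ finite, and a finitely supported random vector $z\in B$, such that:

- **(C1)** all but a fraction $1/\kappa$ of the cosets of $\Lambda$ in $\Gamma$ contain only vectors of norm at least $\kappa$;
- **(C2)** every character $\chi$ that is trivial on $\Lambda$ but not on $\Gamma$ satisfies $|E\chi(z)|\le1-\gamma$.

Thus typical cosets are far apart, while every frequency that distinguishes them is disturbed by a short move. The pair of conditions is modeled on the two distances of a quantum code (Calderbank and Shor, 1996; Gottesman et al., 2001).

**Proposition 5**

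*If $F$ has a $\kappa$-code with gap $\gamma>0$, then*

$$\mathrm{Mer}(F)\ge\frac{c_\gamma\,\kappa}{\log(2+\mathrm{SEP}(F)/\kappa)},$$

*where $c_\gamma>0$ depends only on $\gamma$.*

**Proof:**

Replace $z$ by the average of $\lceil1/\gamma\rceil$ independent copies, and divide $\Lambda$, $\Gamma$ and $\kappa$ by $\lceil1/\gamma\rceil$. This reduces the claim to $\gamma=1/2$.

Let $K$ satisfy Eqn. 1 and put $\sigma=2\,\mathrm{SEP}(F)$. Let $b\ge4$ be the least integer with $2^b\ge1024\,b\sigma/\kappa$. Then $b\lesssim\log(2+\sigma/\kappa)$. Set

$$s_j=2^{-bj^2},\qquad n_j=2b(j+1)^2,$$

and choose $J\ge1$ with $s_J\kappa\le1$. For $0\le j<J$, let $y_j$ be $s_j$ times a sum of $n_j$ copies of $z$, with all copies independent. Then $\sum_j\|y_j\|\le\sum_js_jn_j\le4b$.

*Windows.* Put $\varepsilon_j=4^{-j-1}$. We claim that there are nonempty finite sets $W_j$ with

$$E\,|W_j\cap(W_j-y_j)|\ge(1-\varepsilon_j)|W_j|,\qquad\operatorname{diam}W_j\le2\sigma s_jn_j/\varepsilon_j.\tag{5}$$

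The values of $y_j$ generate a free abelian group of finite rank. A large box in that group loses a fraction of at most $\varepsilon_j/2$ under each of these shifts. Cut the box with a partition witnessing $\sigma$, dilated by $2s_jn_j/\varepsilon_j$. In expectation this loses a further fraction of at most $\varepsilon_j/2$. Some bin of some realization therefore satisfies Eqn. 5.

For $j\ge1$ we have $(j+1)^2\le4^j$ and $s_j\le2^{-bj}s_{j-1}$. Hence

$$\operatorname{diam}W_j\le16\sigma b\,(16/2^b)^js_{j-1}\le\kappa s_{j-1}/4,$$

and so, for every $j\ge0$,

$$\sum_{i>j}\operatorname{diam}W_i\le\kappa s_j/2.\tag{6}$$

*The inputs.* Regard $T=\prod_{j<J}F/(s_j\Lambda)$ as a discrete group. For a tuple of cosets $t\in T$, let $\mathbf Y(t)$ be the multi-set of all sums $\sum_jx_j$ with $x_j\in W_j\cap t_j$. Then $\sum_t|\mathbf Y(t)|=Z$, where $Z=\prod_j|W_j|$. Define

$$G(u)=\frac1Z\sum_{t\in T}K\big(\mathbf Y(t),\mathbf Y(t+u)\big).$$

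Only finitely many terms are nonzero. The function $G$ is positive-definite on $T$, and $0\le G\le\alpha$. By Bochner's theorem, $G(u)=\int\chi(u)\,d\mu(\chi)$ for a positive measure $\mu$, of mass at most $\alpha$, on the characters $\chi=(\chi_0,\dots,\chi_{J-1})$ of $T$.

*Nearby inputs.* Write $y=(y_j)_j$. Match $\sum x_j$ to $\sum(x_j+y_j)$ whenever $x_j+y_j\in W_j$ for all $j$. Independence and Eqn. 5 give

$$E\,G(y)\ge\frac{\prod_j(1-\varepsilon_j)}{1+4b}\ge\frac2{15b}.\tag{7}$$

*Distant inputs.* Suppose that $u$ is zero except in position $j$, where it is $s_j$ times a coset all of whose vectors have norm at least $\kappa$. Consider the difference between a point of $\mathbf Y(t+u)$ and a point of $\mathbf Y(t)$.

Levels $i<j$ contribute elements of $s_i\Lambda\subseteq s_j\Lambda$. Levels $i\le j$ therefore contribute a vector of norm at least $\kappa s_j$ in total. By Eqn. 6, the whole difference has norm at least $\kappa s_j/2$. Hence $G(u)\le2\alpha/(\kappa s_j)$.

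Averaging position $j$ over all of $s_j\Gamma/s_j\Lambda$, and using (C1), we obtain

$$\mu\{\chi:\ \chi_j\text{ is trivial on }s_j\Gamma\}\le\frac{2\alpha}{\kappa s_j}+\frac\alpha\kappa\le\frac{3\alpha}{\kappa s_j}.$$

*Combining the scales.* Assign $\chi$ to class $j$ if $j$ is the first index for which $\chi_j$ is trivial on $s_j\Gamma$, and to class $J$ if there is none. Every class $j$ has mass at most $3\alpha/(\kappa s_j)$. For class $J$ this follows from $s_J\kappa\le1$.

In a class $j\ge1$, condition (C2) applies at level $j-1$ and gives $|E\chi(y)|\le2^{-n_{j-1}}=s_j^2$. In class 0 we have $|E\chi(y)|\le1=s_0^2$. Consequently

$$E\,G(y)\le\sum_{j=0}^J\frac{3\alpha s_j}\kappa\le\frac{6\alpha}\kappa .$$

Comparison with Eqn. 7 yields $\alpha\ge\kappa/(45b)$. ∎

## 7. Optimal Distortion for Unconditional Norms

In this section we prove Theorem 2(b). By Proposition 5 and the upper bound in Section 4, it suffices to establish the following statement. Bounded dimensions are covered because $\mathrm{Mer}(F)\ge1$.

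**Proposition 6**

*For an unconditional norm, $\kappa=\kappa(F)$ satisfies $\sqrt d\le\kappa\le d$ and $\mathrm{SEP}(F)\le2\pi\kappa$. If $d$ exceeds a universal constant, then $F$ has an $\eta\kappa$-code with gap $\eta/5$, where $\eta=10^{-4}$.*

**Proof:**

Rescale the coordinates so that the minimum defining $\kappa$ is attained at $a=\mathbf 1$. Then $|x|_2\le\|x\|$ for all $x$, and $\kappa=\|\mathbf 1\|\ge\sqrt d$.

*The partition.* Following Kindler et al. (2008), take $f=g^2$, where $g(x)=\prod_i\cos(\pi x_i/2)$ on $[-1,1]^d\subseteq\kappa B$ and $g=0$ elsewhere. Then

$$\|f(\cdot-z)-f\|_1\le2\|\partial_zg\|_2=\pi|z|_2\le\pi\|z\|.$$

Eqn. 2 gives the bound on $\mathrm{SEP}(F)$.

*Dual weights.* The feasible vectors $a$ form a convex, upward-closed set disjoint from the interior of $\kappa B$. A separating functional, normalized to have dual norm 1, has the form $\kappa q$ for a probability vector $q$. Thus $\sum q_ia_i\ge1$ for all feasible $a$, and by unconditionality

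$$\|x\|\ge\kappa\sum_iq_i|x_i|.\tag{8}$$

We claim that some finitely supported random vector $v\in B$ has $Ev_i^2=q_i$ for all $i$. Otherwise, separation gives $h$ with $\sum h_iq_i>1$ and $\sum h_ix_i^2\le1$ on $B$. For small $s>0$, the vector $a_i=(1-s+sh_i)^{-1/2}$ is then feasible and has $\sum q_ia_i<1$, a contradiction.

Since $|v_i|\le1$, Eqn. 8 gives

$$\frac1d\le\sum_iq_i^2\le E\sum_iq_i|v_i|\le\frac1\kappa .\tag{9}$$

In particular $\kappa\le d$.

*Grouping coordinates.* Put $\omega=4/\sqrt d$. Coordinates with $q_i>\omega$ have total weight at most $1/4$, by Eqn. 9. So do coordinates with $q_i<1/(4d)$. Divide the others into at most $\log_2(8d)$ classes, within each of which the weights differ by a factor of at most 2.

Greedily split each class into groups of weight between $\omega$ and $2\omega$, discarding a remainder of weight less than $\omega$. For large $d$, the resulting groups $I_1,\dots,I_n$ have total weight at least $1/4$. Hence $n\ge1/(8\omega)$.

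*Binary codes.* Put $\delta=1/25$. A Hamming ball of radius $\delta m$ in $\mathbb F_2^m$ has at most $2^{m/4}$ points. Choose a maximal linear code whose nonzero words all have weight greater than $\delta m$, and let $\mathcal C_m$ be its dual. By maximality, every coset of the chosen code meets that Hamming ball, so $|\mathcal C_m|\le2^{m/4}$. We have shown that:

- every nonzero word of $\mathcal C_m^\perp$ has weight greater than $\delta m$;
- a fraction of at most $2^{-m/2}$ of all words lies within distance $\delta m$ of $\mathcal C_m$.

For each group, choose a word $u_k\in\mathbb F_2^{I_k}$ at distance greater than $\delta|I_k|$ from $\mathcal C_{|I_k|}$. Let $\Gamma$ consist of the integer vectors that are even outside the groups and, on each $I_k$, lie modulo 2 in $t_ku_k+\mathcal C_{|I_k|}$ for some $t_k\in\mathbb F_2$. The word $t=(t_k)$ is determined by the vector. Let $\Lambda$ be the subgroup on which $t\in\mathcal C_n$.

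We use the following observation twice. A set that contains more than a fraction $\delta$ of the coordinates in each of more than $\delta n$ groups has $q$-weight at least

$$\delta n\cdot\delta\omega/2\ge\delta^2/16=\eta .$$

*Condition (C1).* Suppose that $t$ is at distance greater than $\delta n$ from $\mathcal C_n$. The observation then applies to the odd coordinates of every vector in the corresponding coset. By Eqn. 8, all these vectors have norm at least $\eta\kappa$. The exceptional fraction of cosets is at most $2^{-n/2}$, which is at most $1/d\le1/(\eta\kappa)$ for large $d$.

*Condition (C2).* Let $\chi$ be trivial on $\Lambda$ but not on $\Gamma$. Since $2\mathbb Z^d\subseteq\Lambda$, we can write $\chi(e_i)=(-1)^{\zeta_i}$. The restriction of $\zeta$ to $I_k$ lies in $\mathcal C_{|I_k|}^\perp$. Moreover, $(\langle\zeta,u_k\rangle)_k$ is a nonzero word of $\mathcal C_n^\perp$. By the observation, $S=\{i:\zeta_i=1\}$ has $q$-weight at least $\eta$.

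Round $|v_i|/2$ down to a power of two $\tilde v_i$, leaving zeros unchanged. Let $z_i=\pm\tilde v_i$ with independent uniform signs. Then $z\in B$.

If $i\in S$ and $v_i\ne0$, the argument of $\chi(\tilde v_ie_i)$ is an odd multiple of $\pi\tilde v_i$. Since $1/\tilde v_i$ is even, this argument is at distance at least $\pi\tilde v_i$ from $\pi\mathbb Z$. Thus

$$|\operatorname{Re}\chi(\tilde v_ie_i)|\le\cos(\pi\tilde v_i)\le e^{-\pi^2\tilde v_i^2/2}\le e^{-v_i^2/4}.$$

Average over the signs, and use $|v|_2\le1$ together with $e^{-x/4}\le1-x/5$ on $[0,1]$:

$$|E\chi(z)|\le E\exp\Big(-\tfrac14\sum_{i\in S}v_i^2\Big)\le1-\eta/5 .\qquad∎$$

## 8. Distortion for Arbitrary Norms

In this section we prove the remaining parts of Theorem 2. For linearly independent $z_1,\dots,z_k\in B$, call

$$\mathrm{vol}\Big\{a\in\mathbb R^k:\ \Big\|\sum_i a_iz_i\Big\|\le1\Big\}^{-1/k}$$

the *value* of the tuple. It is at most $k$, because the set contains the unit $L_1$ ball. Let $V(F)$ be the supremum of all values. This is the volumetric bound studied in discrepancy theory by Dadush et al. (2018).

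### 8.1 Codes from Volume

**Proposition 7**

*For every norm, $\ \mathrm{Mer}(F)\gtrsim V(F)/\log\big(2+\mathrm{SEP}(F)/V(F)\big)$.*

**Proof:**

Choose a tuple of value $\kappa\ge V(F)/2$, no subtuple of which has larger value. The claim is trivial if $k\le4$, so assume $k\ge5$.

The body $D=\{a:\|\sum a_iz_i\|\le\kappa\}$ has volume 1, and each of its coordinate sections has volume at least 1. Let $P_S$ denote coordinate projection. The inequality of Rogers and Shephard (1958),

$$\mathrm{vol}(P_SD)\,\mathrm{vol}(D\cap\mathbb R^{S^c})\le\binom k{|S|}\mathrm{vol}(D),$$

gives $\mathrm{vol}(P_SD)\le2^k$. Therefore

$$|D\cap\mathbb Z^k|\le\mathrm{vol}(D+[0,1]^k)=\sum_S\mathrm{vol}(P_SD)\le4^k .$$

Take a prime $p$ with $8^k<p<2\cdot8^k$, and a uniformly random $h\in\mathbb Z_p^k$. For fixed $l\ne0$, each number $lh_i/p$ is within $2^{-14}$ of an integer with probability at most $2^{-12}$, independently over $i$. The probability that this happens for at least half the indices, for some $l\ne0$, is at most $p\,2^k2^{-6k}<1$. Fix an $h$ for which it does not happen.

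Let $\Gamma=\sum_i\mathbb Zz_i$, and let $\Lambda$ consist of the vectors $\sum a_iz_i\in\Gamma$ with $\langle h,a\rangle\equiv0\pmod p$. There are $p$ cosets. A fraction of at most $4^k/p\le2^{-k}\le1/\kappa$ of them meets $\kappa B$, which proves (C1).

Let $z$ be zero with probability $1/2$, and otherwise uniform on $\{\pm z_i\}$. A character as in (C2) has $\chi(z_i)=\exp(2\pi\mathrm i\,lh_i/p)$ for some $l\ne0$. Hence

$$0\le E\chi(z)=\frac1k\sum_i\cos^2(\pi lh_i/p)\le1-\tfrac12\sin^2(2^{-14}\pi).$$

Now apply Proposition 5. ∎

### 8.2 Partitions from Volume

The next proof follows the factorization argument of Dadush et al. (2018). For a $d\times d$ matrix $T$ and a standard Gaussian vector $g$, write $\ell(T)=(E\|Tg\|^2)^{1/2}$. Let $\|\cdot\|_*$ be the dual norm. We use two classical facts (see Pisier, 1989).

- *The K-convexity bound.* If $\operatorname{tr}(M^\top T)\le\ell(T)$ for all $T$, then $E\|Mg\|_*\lesssim\log d$.
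- *Urysohn's inequality.* If $P$ is an orthogonal projection of rank $k$, then $\mathrm{vol}(PB)^{1/k}\lesssim E\|Pg\|_*/k$.

**Proposition 8**

*For every norm, $\ \mathrm{SEP}(F)\lesssim V(F)\log^{5/2}d$.*

**Proof:**

Minimize $\ell(T)$ over invertible $T$ satisfying $|T^{-1}x|_2\le\|x\|$ for all $x$. Change coordinates so that the minimizer is $I$, and put $\ell_0=\ell(I)\ge1$.

Multiply the Gaussian density by $(3-\|x\|/\ell_0)_+$. The product has integral at least 2. Its derivative in direction $z$ has $L_1$ norm at most $3|z|_2+\|z\|/\ell_0\le4\|z\|$. After normalization, Eqn. 2 gives $\mathrm{SEP}(F)\le12\ell_0$.

A subgradient $M$ of $\ell$ at $I$ satisfies $\operatorname{tr}M=\ell_0$ and $\operatorname{tr}(M^\top T)\le\ell(T)$ for all $T$. Taking $T$ orthogonal shows that $M$ is symmetric and positive semi-definite.

Let $H$ be symmetric with $x^\top Hx\le1$ on $B$. For small $s>0$, the matrix $((1-s)I+sH)^{-1/2}$ is feasible. Optimality of $I$ therefore gives a subgradient with $\operatorname{tr}(M(I-H))\ge0$. The subgradients form a compact convex set, so by the minimax theorem a single $M$ works for all such $H$. By the bipolar theorem,

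$$M/\ell_0=E\,zz^\top$$

for some random vector $z\in B$.

Let $q_1\ge\dots\ge q_d$ be the eigenvalues of this matrix. They sum to 1, so some $k$ has $kq_k\ge1/(1+\ln d)$. Let $P$ project onto the first $k$ eigenvectors. For independent copies of $z$,

$$E\det(Pz_1,\dots,Pz_k)^2=k!\,q_1\cdots q_k\ge(kq_k/e)^k .\tag{10}$$

Fix a tuple whose squared determinant is at least this large.

Since $\ell_0^2q_k^2P\preceq M^2$, Gaussian comparison gives $\ell_0q_k\,E\|Pg\|_*\le E\|Mg\|_*$. The two classical facts then give

$$\mathrm{vol}(PB)^{1/k}\lesssim\frac{\log d}{\ell_0\,kq_k}.$$

The map $a\mapsto\sum a_iPz_i$ sends the set defining the tuple's value into $PB$. Therefore

$$V(F)\ge\frac{|\det(Pz_1,\dots,Pz_k)|^{1/k}}{\mathrm{vol}(PB)^{1/k}}\gtrsim\frac{\ell_0\,(kq_k)^{3/2}}{\log d}\gtrsim\frac{\ell_0}{\log^{5/2}d}.\qquad∎$$

Propositions 7 and 8 give $\mathrm{SEP}(F)\lesssim\mathrm{Mer}(F)\log^{5/2}d\cdot\log(2+\log d)$. This proves Theorem 2(a).

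### 8.3 Irreducible Norms

We use the following result from Section 5.3 of the preprint arXiv:2612.43060. It is closely related to the reverse Faber–Krahn inequality of Colbrook and Stepaniants (2026).

> If $Z$ is a centered log-concave vector with identity covariance, then $(E\|Z\|)\,B$ supports a smooth probability density $f$ with $\int(\partial_zf)^2/f\lesssim|z|_2^2$ for every $z$.

**Proposition 9**

*Under the assumptions of Theorem 2(c), $\ \mathrm{SEP}(F)\lesssim\mathrm{vol}(B)^{-1/d}\lesssim V(F)$.*

**Proof:**

By irreducibility, every invariant symmetric matrix is scalar. A uniform point of $B$ therefore has covariance $s^2I$. Since Gaussians maximize entropy, $s\ge\mathrm{vol}(B)^{1/d}/\sqrt{2\pi e}$. Apply the quoted result to this point divided by $s$. By Cauchy–Schwarz, $\int|\partial_zf|\lesssim|z|_2\le\|z\|$. Eqn. 2 now gives $\mathrm{SEP}(F)\lesssim1/s$.

Next, let $z$ be uniform on the orbit of a point of $B$ of Euclidean length 1. Then $Ezz^\top=I/d$. The identity in Eqn. 10 supplies $z_1,\dots,z_d\in B$ with $|\det(z_1,\dots,z_d)|^{1/d}\ge e^{-1/2}$. The value of this tuple is at least $e^{-1/2}\mathrm{vol}(B)^{-1/d}$. ∎

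Together with Proposition 7 and the upper bound in Section 4, this proves Theorem 2(c).

## 9. Conclusions

We have shown that the random partitions behind the pyramid match largely determine what a Mercer kernel can achieve for partial matching similarity. In spaces of bounded geometry, with heavy-tailed profiles, they are necessary and sufficient for finite distortion. In normed spaces, with the inverse-distance profile, they determine the optimal distortion within $O(\log^3d)$, and within a constant for unconditional or irreducible norms.

Several questions remain open. We do not know whether a logarithmic gap is necessary for some norm, or whether Theorem 1 holds without bounded geometry. Our lower bounds use large sets and do not give the dependence on set size. Finally, our guarantees apply to the expected pyramid match, and we have not shown that the optimal bins can be sampled in time polynomial in the dimension.

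## References

A. Andoni, P. Indyk, and R. Krauthgamer. Earth mover distance over high-dimensional spaces. In *SODA*, 2008.

S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. In *FOCS*, 2010.

arXiv:2612.43060. A quantitative reverse Hargé inequality and applications in convex geometry. Preprint.

G. Arzhantseva, E. Guentner, and J. Špakula. Coarse non-amenability and coarse embeddings. *Geometric and Functional Analysis*, 22, 2012.

Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *FOCS*, 1996.

J. Brodzki, G. Niblo, J. Špakula, R. Willett, and N. Wright. Uniform local amenability. *Journal of Noncommutative Geometry*, 7, 2013.

A. Calderbank and P. Shor. Good quantum error-correcting codes exist. *Physical Review A*, 54, 1996.

M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin. Approximating a finite metric by a small number of tree metrics. In *FOCS*, 1998.

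F. Chierichetti, R. Kumar, A. Panconesi, and E. Terolli. On the distortion of locality sensitive hashing. *SIAM Journal on Computing*, 48, 2019.

M. Colbrook and G. Stepaniants. An affine reverse Faber–Krahn inequality via information decay. arXiv:2611.02279, 2026.

D. Dadush, A. Nikolov, K. Talwar, and N. Tomczak-Jaegermann. Balancing vectors in any norm. In *FOCS*, 2018.

G. Elek. Uniform local amenability implies property A. *Proceedings of the American Mathematical Society*, 149, 2021.

H. Fröhlich, J. Wegner, F. Sieker, and A. Zell. Optimal assignment kernels for attributed molecular graphs. In *ICML*, 2005.

C. Gartland and M. Ostrovskii. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852, 2026.

C. Gartland, M. Ostrovskii, Y. Rabani, and R. Young. $L_1$-distortion of earth mover distances and transportation cost spaces on high dimensional grids. arXiv:2602.19434, 2026a.

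C. Gartland, I. Vergara, and T. Zheng. $L_1$ actions and embeddings of property A spaces. arXiv:2606.17346, 2026b.

D. Gottesman, A. Kitaev, and J. Preskill. Encoding a qubit in an oscillator. *Physical Review A*, 64, 2001.

K. Grauman and T. Darrell. The pyramid match kernel: Efficient learning with sets of features. *Journal of Machine Learning Research*, 8:725–760, 2007.

N. Higson and J. Roe. Amenable group actions and the Novikov conjecture. *Journal für die reine und angewandte Mathematik*, 519, 2000.

P. Indyk and N. Thaper. Fast image retrieval via embeddings. In *Workshop on Statistical and Computational Theories of Vision*, 2003.

S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Mathematische Annalen*, 334, 2006.

G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. In *FOCS*, 2008.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM*, 49, 2002.

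N. Kriege, P.-L. Giscard, and R. Wilson. On valid optimal assignment kernels and applications to graph classification. In *NIPS*, 2016.

A. Naor. Extension, separation and isomorphic reverse isoperimetry. arXiv:2112.11523, 2021.

G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

C. Rogers and G. Shephard. Convex bodies associated with a given convex body. *Journal of the London Mathematical Society*, 33, 1958.

J.-P. Vert. The optimal assignment kernel is not positive definite. arXiv:0801.4061, 2008.

R. Willett. Some notes on property A. arXiv:math/0612492, 2006.

G. Yu. The coarse Baum–Connes conjecture for spaces which admit a uniform embedding into Hilbert space. *Inventiones Mathematicae*, 139, 2000.
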